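# Exact and exponentially accurate evaluation of conditional Akaike information with bounded cluster sizes and unknown dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Cadigan and Thorson proposed a conditional AIC for mixed-effects models with a stated error of order one when cluster sizes are bounded. We show that its bias can grow linearly in the number $T$ of clusters, and we give two replacements. For gamma responses with unknown shape and at least two replicates per cluster, an explicit criterion is exactly unbiased. For replicated negative binomial and Tweedie responses with unknown dispersion, we construct a criterion with bias $O(e^{-cT})$, or $O(e^{-cT^{1/3}})$ if the Tweedie power is also unknown. Neither criterion requires a particular fitting method or a correct model for the random effects. For negative binomial responses, exact unbiasedness is impossible and the exponential order is optimal. Without replicates, or with binary responses, a bias of order $T$ cannot in general be avoided.

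*Keywords:* Mixed-effects model; Model selection; Conditional likelihood; Stein identity; Hoeffding decomposition; Dispersion parameter

## 1 Introduction

Mixed-effects models are often fitted in order to predict new observations from the clusters already sampled. For this purpose Vaida and Blanchard (2005) introduced the conditional Akaike information (cAI), the expected predictive deviance when the new data share the random effects (REs) of the old. An estimator of cAI is called a conditional AIC (cAIC).

Exact bias corrections based on Stein-type identities are available for Gaussian responses with known variance (Liang et al., 2008), Poisson responses (Lian, 2012) and exponential responses (Saefken et al., 2014). The last paper notes that its method does not extend to the gamma or binomial distributions. Other families have been treated by expansions that need growing information in each cluster (Donohue et al., 2011; Yu and Yau, 2012; Deledalle, 2017). Data thinning (Neufeld et al., 2024) allows any fitting method, but it uses the true dispersion and assesses a fit to thinned data.

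Zheng, Cadigan and Thorson (2024), henceforth ZCT, consider the common situation in which clusters stay small, the dispersion is estimated, and the true RE distribution is unspecified. Their Theorem 2 gives a trace formula with a stated remainder $O(1/n_t)$, where $n_t$ is the cluster size. Their principal non-Gaussian examples are the gamma, negative binomial and Tweedie families. The derivation discards a difference of second-order terms on numerical evidence. We know of no criterion that has been proved to have even bounded bias for these three families in this situation.

We obtain bias zero for the first family and exponentially small bias for the other two. The main difficulty is the unknown dispersion. In the gamma case we eliminate it by moving two replicates along curves of constant sum and constant product. In the other cases we use a general lemma that removes a parameter from a statistic without any smoothness in the data.

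Sec. 2 states the criteria and the lower bounds. Sec. 3 applies them to the population dynamics model of ZCT and to binomial data, and Sec. 4 discusses what remains open. The longer proofs are in the appendices.

## 2 Methods

### 2.1 Notation and conditional AIC

Let $u$ be the true REs, whose components may be dependent and non-Gaussian. Given $u$, the observations $y_{ti}$, $t=1,\dots,T$, $i=1,\dots,n_t$, are independent. Those in cluster $t$ have a common distribution with mean $\mu_t$, and their total is $S_t$. Clusters of size one are allowed unless stated otherwise.

A *fit* is a measurable rule that gives a predictive density $\hat f_t(\cdot\,;y)$ for each cluster. The usual example inserts the maximum marginal likelihood estimator $\hat\theta$ and the empirical Bayes predictor $\hat\Psi$ into the conditional likelihood. Put $\ell_t(x;y)=-2n_t\log\hat f_t(x;y)$.

**Definition 1** (Vaida and Blanchard, 2005). Let $y_t^*$ be a further observation from cluster $t$, independent of $y$ given $u$. Then

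$$\mathrm{cAI}(u)=\sum_{t=1}^T \mathrm E\{\ell_t(y_t^*;y)\mid u\},\qquad \mathrm{cAI}=\mathrm E\{\mathrm{cAI}(u)\}.\tag{1}$$

The letters $c$ and $C$ denote positive constants that may change between occurrences. We write $(\kappa)_x=\kappa(\kappa+1)\cdots(\kappa+x-1)$.

### 2.2 Evaluation of conditional AIC

The criterion of ZCT is

$$\mathrm{cAIC}_{\rm ZCT}=-2\log f(y\mid\hat\theta,\hat\Psi)+2p_c+2q-2\,\mathrm{trace}(\ddot l_j^{-1}\ddot l_r).\tag{2}$$

Here $p_c$ counts the parameters of the conditional likelihood and $q$ counts the REs. The matrices $\ddot l_j$ and $\ddot l_r$ are the Hessians in $\Psi$ of the joint and RE log-densities. The bias of (2) need not be bounded, even in a correct model with no fixed parameter to estimate.

**Proposition 1.** *Let each cluster contain $n$ gamma observations with known shape $\kappa$, where $n\kappa>1$. Let $\log\mu_t=\Psi_t$ be independent $N(0,\sigma^2)$ variables in both the true and the fitted model, with $\sigma$ known. If $\sigma$ is large enough, then for all $T$,*

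$$\mathrm{cAI}-\mathrm E(\mathrm{cAIC}_{\rm ZCT})\ge T/(n\kappa-1).$$

#### 2.2.1 Gamma observations

Let cluster $t$ be gamma with unknown shape $\kappa_t$ and rate $\beta_t$. Let the fit be gamma with shape $\hat\kappa_t(y)$ and rate $\hat\beta_t(y)$.

For each observation $x=y_{ti}$, fix in advance another observation $x'$ in the same cluster. Regard $\hat\kappa_t$ and $\hat\beta_t$ as functions of these two coordinates, with the remaining data held fixed. With $\sigma_r=x+x'-r$ and $\pi_r=xx'/r$, define

$$P_{ti}=(x-x')\int_{x'}^{x}\left\{\frac{\hat\kappa_t(\sigma_r,r)-\hat\kappa_t(\pi_r,r)}{\sigma_r-\pi_r}-\pi_r\,\partial_1\hat\beta_t(\pi_r,r)\right\}\frac{dr}{r}.\tag{3}$$

**Theorem 1.** *Assume that every $n_t\ge2$ and that $\hat\kappa_t,\hat\beta_t$ are locally absolutely continuous in each observation. Assume that, given $u$ and for each $x=y_{ti}$, the variables*

$$(1+|\log x|)(\hat\kappa_t+x|\partial_1\hat\kappa_t|),\qquad (1+x)\hat\beta_t+x|\partial_1\hat\beta_t|,\qquad \hat\kappa_t\log\hat\beta_t-\log\Gamma(\hat\kappa_t)$$

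*are integrable. Then*

$$\mathrm{cAIC}_\Gamma=-2\sum_{t,i}\log\hat f_t(y_{ti};y)+\sum_{t,i}P_{ti}\tag{4}$$

*satisfies $\mathrm E(\mathrm{cAIC}_\Gamma\mid u)=\mathrm{cAI}(u)$. It is therefore exactly unbiased for cAI under every RE distribution for which it is integrable.*

No unknown parameter appears in (3), and the effect of estimating the shape is accounted for exactly. The assumptions are of the kind needed for Stein's identity in the Gaussian case. Appendix A proves both results.

#### 2.2.2 Negative binomial and Tweedie observations

For a measure $\nu_\phi$ on $(0,\infty)$, put

$$A_\phi=\sum_{j\ge0}\frac{\nu_\phi^{*j}}{j!},\qquad A_\phi^-=\sum_{j\ge0}\frac{(-1)^j\nu_\phi^{*j}}{j!},\qquad \Lambda_\phi(\beta)=\int e^{-\beta x}\nu_\phi(dx).$$

Let the observations in cluster $t$ have the compound Poisson law

$$\exp\{-\beta_tx-\Lambda_\phi(\beta_t)\}\,A_\phi(dx),\tag{5}$$

where $\beta_t$ depends on $u$ and $\phi$ is common to all clusters. We use two cases.

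- The negative binomial family with size $\phi=\kappa$ has $\nu_\phi=\kappa\sum_{x\ge1}\delta_x/x$. Then $A_\phi\{x\}=(\kappa)_x/x!$ and $A_\phi^-\{x\}=(-\kappa)_x/x!$.
- The Tweedie family with power $(\alpha+2)/(\alpha+1)\in(1,2)$ has $\nu_\phi(dx)=\kappa x^{\alpha-1}dx/\Gamma(\alpha)$. For a given power, $\kappa$ is a reparametrization of the dispersion. We take $\phi=\kappa$ if the power is known and $\phi=(\kappa,\alpha)$ otherwise.

Suppose first that $\phi$ is known. For $x=(x_1,\dots,x_{n_t+2})$, let $y^{[t,x]}$ be the data with cluster $t$ replaced by $x_1,\dots,x_{n_t}$. Let $H_{t,\phi}$ be the image under $x\mapsto\sum_i x_i$ of the signed measure

$$\ell_t(x_{n_t+1};y^{[t,x]})\,A_\phi(dx_1)\cdots A_\phi(dx_{n_t+1})\,A_\phi^-(dx_{n_t+2}).$$

Define

$$W_t(\phi)=\frac{dH_{t,\phi}}{dA_\phi^{*n_t}}(S_t),\qquad \mathrm{cAIC}^\circ=\sum_tW_t(\phi).\tag{6}$$

For counts, $W_t$ is a finite sum.

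**Lemma 1.** *If each $\ell_t(y_t^*;y)$ is integrable given $u$, then $\mathrm E(\mathrm{cAIC}^\circ\mid u)=\mathrm{cAI}(u)$.*

*Proof.* We have $|A_\phi^-|\le A_\phi$, and the measures $A_\phi^{*l}=\sum_j l^j\nu_\phi^{*j}/j!$, $l\ge1$, have the same null sets. Hence the derivative in (6) exists. The Laplace transforms of $A_\phi$ and $A_\phi^-$ at $\beta_t$ are $e^{\Lambda}$ and $e^{-\Lambda}$, where $\Lambda=\Lambda_\phi(\beta_t)$. Conditionally on $u$ and the other clusters, Fubini's theorem gives

$$\mathrm EW_t=e^{-n_t\Lambda}\int e^{-\beta_ts}H_{t,\phi}(ds)=e^{-n_t\Lambda}\,e^{(n_t+1)\Lambda}\,\mathrm E\ell_t(y_t^*;y)\,e^{-\Lambda}=\mathrm E\ell_t(y_t^*;y).\qquad\square$$

Lemma 1 is an instance of Robbins' "$u,v$" method (see Zhang, 2005), and we claim no new principle for it. The problem is to remove $\phi$. Substituting a root-$T$ consistent estimator perturbs (6) on the scale $\sqrt T$, and this perturbation may be correlated with the fit. The next lemma gives a better method.

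Let $\Phi\subset\mathbb R^d$ be a compact box with non-empty interior. Let $\Phi_\rho$ be its closed $\rho$-neighbourhood in $\mathbb C^d$, in the maximum norm. Consider positive densities $q_\phi(v\mid s)$ that satisfy the following conditions, uniformly in a design variable $s$ and in $\phi,\phi'\in\Phi$.

- **(R1)** For some $\rho_0>0$, the map $z\mapsto q_z(v\mid s)$ is holomorphic near $\Phi_{\rho_0}$, and $\mathrm E_\phi\sup_{|z-\phi|\le\rho_0}|q_z/q_\phi|^4\le C$.
- **(R2)** Some bounded vector function $\xi(v)$ satisfies $|\mathrm E_\phi\xi-\mathrm E_{\phi'}\xi|\ge c|\phi-\phi'|$.

**Lemma 2.** *Under (R1) and (R2) there are $\rho_1,c,C>0$ with the following property. Let $V=(V_1,\dots,V_N)$ have independent components with densities $q_\phi(\cdot\mid s_i)$, and let $0<\rho\le\rho_1$. Let $F(z;V)$ be measurable in $V$, holomorphic in $z$ near $\Phi_\rho$, real on $\Phi$, and bounded by $K$ on $\Phi_\rho$. For each integer $k\ge1$ there is a statistic $U(V)$ such that, for all $\phi\in\Phi$,*

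$$|\mathrm E_\phi\{U-F(\phi;V)\}|\le CK(e^{-k}+e^{-c\rho^2N}),\qquad \mathrm E_\phi|U-F(\phi;V)|\le \frac{CK}{\rho}\sqrt{\frac{k}{N+1}}.\tag{7}$$

Appendix B constructs $U$. Expanding around a pilot estimate and estimating the terms from held-out data is a known idea. It underlies higher-order influence functions (Robins et al., 2008), debiasing of smooth functionals (Zhou et al., 2021; Chang and Kuchibhotla, 2026) and higher-order orthogonalization (Bonhomme et al., 2024). Here $F$ depends arbitrarily on the whole sample, including the held-out part, and the order $k$ may be proportional to $N$. The cost of order $k$ is nevertheless only a factor $\sqrt k$.

The main theorem uses four assumptions.

- **(A1)** All $n_t\le n$, and $\phi$ lies in a known compact box $\Phi\subset(0,\infty)^d$.
- **(A2)** For all $x$ and $y$, $|\ell_t(x;y)|\le B_t\{1+S_t+x+|\log x|1(x>0)\}^b$. Here $b$ is known, $B_t$ is a known function of the totals of the other clusters, and $\mathrm EB_t^4\le C_0$.
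- **(A3)** In the negative binomial case, $\mathrm E\mu_t^j\le C_j$ for every $j\ge1$ and all $t$. In the Tweedie case, all $\mu_t\le C_0$.
- **(A4)** For some $R\ge1$, with probability at least $1-e^{-R}$, at least $R$ clusters have $n_t\ge2$ and $1/C_0\le\mu_t\le C_0$.

**Theorem 2.** *Let the responses be negative binomial or Tweedie, and assume (A1)–(A4). For each integer $k\ge1$ there is a statistic $\mathrm{cAIC}_k$, depending on neither $\phi$ nor the RE distribution, such that*

$$|\mathrm E(\mathrm{cAIC}_k)-\mathrm{cAI}|\le CT\{e^{-k}+\exp(-cR^{\omega})\},\tag{8}$$

$$\mathrm E|\mathrm{cAIC}_k-\mathrm{cAIC}^\circ|\le CT\sqrt{k/R}.\tag{9}$$

*Here $\omega=1$, except that $\omega=1/3$ when the Tweedie power is unknown. The constants depend only on $n,\Phi,b$ and the $C_j$.*

The proof is in Appendix C. The fit is restricted only by the growth condition (A2). It may be discontinuous, use a wrong mean or RE structure, or put variance estimates on the boundary.

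Suppose that $R$ is proportional to $T$. For any $D>0$, the choice $k=\lceil(D+1)\log T\rceil$ gives bias $O(T^{-D})$. The criterion then differs by $O(\sqrt{T\log T})$ in mean from the exact criterion that knows $\phi$. The choice $k=T$ gives bias $O(e^{-cT^\omega})$, with $\mathrm E|\mathrm{cAIC}_k|=O(T)$. Much less replication suffices for the bias to vanish: when $\omega=1$, it is enough that $R$ and $k$ be large multiples of $\log T$.

### 2.3 Limits on the accuracy of any criterion

**Theorem 3.** *Let all $n_t=n$. In (a) and (b), let $\hat f_t$ be geometric with mean $(S_t+1)/(n+1)$.*

*(a) Let the responses be negative binomial, with $\kappa$ and non-random $\beta_1,\dots,\beta_T$ ranging over fixed non-degenerate compact intervals in $(0,\infty)$. No statistic is unbiased for cAI throughout this range. If $\mathrm E|U|\le M$ throughout the range, where $M\ge T$, then*

$$\sup|\mathrm EU-\mathrm{cAI}|\ge e^{-CT}M^{-C}.$$

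*(b) Let the responses be negative binomial with $n=1$. There are two models, with $\kappa\in\{1,2\}$ and bounded i.i.d. means, such that every statistic has absolute bias at least $cT$ under one of them.*

*(c) Let the responses be Bernoulli, with any fixed $n$ and fitted probabilities $(S_t+1)/(n+3)$. There are two models with i.i.d. means in $[1/3,2/3]$ such that every statistic has absolute bias at least $cT$ under one of them.*

Appendix D gives the proof. For $n\ge2$, Theorems 2 and 3(a) together show that the best worst-case bias among criteria with $\mathrm E|U|=O(T)$ is $e^{-\Theta(T)}$. Part (b) shows that replication cannot be dropped from Theorem 2. Part (c) shows that no such theorem can cover every response distribution.

## 3 Examples

### 3.1 Fisheries population dynamics

In the main simulation design of ZCT, a cluster is a year–age combination with three or five replicates. Its log-mean $\eta_t$ is the sum of a fixed age effect, a Gaussian AR(1) year effect and an independent Gaussian interaction. Gamma responses in this design fall under Theorem 1 for any fit that meets its regularity conditions.

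*Negative binomial responses.* Theorem 2 applies to the usual empirical Bayes fit, with $\hat\theta$ restricted to a compact parameter set on which the autocorrelation stays away from $\pm1$. We check (A2)–(A4).

Assumption (A3) holds because the means are lognormal. The covariance of $\eta$ has bounded spectral norm, so $\sum_t\eta_t^2\le CT$ with probability at least $1-e^{-T}$. This gives (A4) with $R=T/2$.

For (A2), the stationarity equation for $\hat\Psi$ gives

$$\hat\eta=\hat m+\hat\Sigma g,\qquad g_t=\hat\kappa\,\frac{S_t-n_t\hat\mu_t}{\hat\kappa+\hat\mu_t}\in[-n_t\hat\kappa,\,S_t],$$

where $\hat m$ and $\hat\Sigma$ are the fitted mean and covariance of $\eta$. The entries of $\hat\Sigma$ are dominated by fixed numbers $w_{tt'}$ with bounded row sums. Also $|\ell_t(x;y)|\le C(1+x)(1+|\hat\eta_t|)$. Hence (A2) holds with $b=2$ and $B_t=C(1+\sum_{t'\ne t}w_{tt'}S_{t'})$. The cAI of this fit can therefore be estimated with bias $O(e^{-cT})$.

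*Tweedie responses.* By (14) below, (A2) holds whenever the fitted means and parameters lie in compact sets. Lognormal means violate (A3), but a conditional statement remains. With probability tending to one, $u$ satisfies $\max_t\mu_t\le\exp(C\sqrt{\log T})$ and lies in the event of (A4). For such $u$ and known power, (16) and (17) below give $|\mathrm E(\mathrm{cAIC}_T\mid u)-\mathrm{cAI}(u)|\le Ce^{-cT}$.

### 3.2 Binomial observations

The obstruction in Theorem 3(c) disappears when the RE distribution belongs to a known parametric family. Here let $y_t$ and $y_t^*$ denote whole clusters, and let $\ell_t$ be a cluster deviance bounded by $B$.

Suppose that the pairs $(y_t,y_t^*)$ are i.i.d. on a finite set, with positive probabilities $q_\phi(v,v^*)$ that are real-analytic near $\Phi$. Suppose also that the map from $\phi$ to the marginal probabilities $q_\phi(v)$ is injective and has injective derivative. Then (R1) and (R2) hold, with $\xi$ the vector of indicators. The function

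$$F(z;y)=\sum_t\sum_{v^*}\ell_t(v^*;y)\,q_z(y_t,v^*)/q_z(y_t)$$

is bounded by $CBT$ on a fixed $\Phi_\rho$, and $\mathrm E_\phi F(\phi;y)=\mathrm{cAI}$. Lemma 2 gives a criterion with bias at most $CBTe^{-cT}$.

## 4 Conclusion

With bounded clusters, unknown dispersion and an unspecified RE distribution, cAI can be estimated without bias for gamma responses. It can be estimated with exponentially small bias for negative binomial and Tweedie responses. The trace correction (2) can have bias of order $T$.

Several questions remain. We assume conditional independence and have not revisited Gaussian responses. The unconditional Tweedie result needs bounded means, and we do not claim that the exponent $1/3$ is sharp. Criterion (4) needs one univariate integral over refitted models for each observation. The criterion of Theorem 2 is explicit but far more expensive, and we give no efficient algorithm or numerical study for it.

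## Appendix A. Derivation of Proposition 1 and Eq. (4)

**Proof of Proposition 1.** Put $\lambda=n\kappa$ and write a cluster average as $\bar y=e^\Psi G$. Here $G$ is gamma with shape and rate $\lambda$, independent of $\Psi$. The predictor solves

$$\bar ye^{-\hat\Psi}=1+\hat\Psi/(\lambda\sigma^2).$$

It lies between $0$ and $\log\bar y$, so $|\hat\Psi|\le|\Psi|+|\log G|$. The true bias correction per cluster is therefore

$$2\lambda\,\mathrm E\{(e^\Psi-\bar y)e^{-\hat\Psi}\}=2\lambda\,\mathrm E\Big\{(G^{-1}-1)\Big(1+\frac{\hat\Psi}{\lambda\sigma^2}\Big)\Big\}=\frac{2\lambda}{\lambda-1}+O(\sigma^{-1}).$$

In (2) we have $p_c=0$, $q=T$ and a positive trace, so the correction is at most $2$ per cluster. The deficit per cluster is at least $2/(\lambda-1)-O(\sigma^{-1})$. $\square$

**Proof of Theorem 1.** Condition on $u$. From the form of the gamma density, $\mathrm{cAI}(u)$ exceeds the mean of the first term of (4) by

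$$2\sum_{t,i}\{\mathrm{Cov}(\log y_{ti},\hat\kappa_t)-\mathrm{Cov}(y_{ti},\hat\beta_t)\}.$$

Fix $(t,i)$ and condition also on all observations except $x,x'$. These two are independent with a gamma density $f$ of shape $\kappa$ and rate $\beta$.

*Step 1: two covariance identities.* Let $\chi$ be increasing and $h$ locally absolutely continuous. Fubini's theorem gives

$$\mathrm{Cov}\{\chi(x),h(x)\}=\int h'(r)\,\mathrm{Cov}\{\chi(x),1(x>r)\}\,dr$$

whenever the integral converges absolutely. For $\chi(x)=x$ the kernel is $rf(r)/\beta$. For $\chi=\log$ it is a function $k_1$ with $0\le k_1(r)\le Crf(r)(1+|\log r|)$. Our assumptions give absolute convergence in both cases.

Let $k_2(r)=\int_0^1v^{\kappa-1}(1-v)^{-1}\Pr(vx<r<x)\,dv$. Both $k_1$ and $k_2$ are integrable against $dr/r$. For $h(r)=r^{i\tau}$, Gauss's integral for the digamma function $\psi$ gives

$$\int h'k_1=\mathrm E(x^{i\tau})\{\psi(\kappa+i\tau)-\psi(\kappa)\}=\int h'k_2.$$

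By Fourier uniqueness, $k_1=k_2$ almost everywhere. Hence

$$\mathrm{Cov}(x,h)=\frac{\mathrm E(x\,\partial_1h)}{\beta},\qquad \mathrm{Cov}(\log x,h)=\int_0^1v^{\kappa-1}\,\mathrm E\,\frac{h(x,x')-h(vx,x')}{1-v}\,dv,\tag{10}$$

with absolute convergence. These are Stein identities of a known type (see Averkamp and Houdré, 2006). It remains to eliminate $\beta$ and $\kappa$.

*Step 2: eliminating $\beta$.* Write $x=pe^w$ and $x'=pe^{-w}$. Given $p$, the density of $w$ is proportional to $e^{-2\beta p\cosh w}$. For integrable $g$,

$$(x-x')\int_{x'}^xg(\pi_r,r)\frac{dr}r=2p\sinh w\int_{-w}^wg(pe^v,pe^{-v})\,dv.$$

Since $\int_{|w|>|v|}2p\sinh|w|\,e^{-2\beta p\cosh w}dw=2\beta^{-1}e^{-2\beta p\cosh v}$, this expression has mean $2\mathrm E(g)/\beta$. (The case $g=1$ is the identity behind the scale estimator of Ye and Chen, 2017.) Take $g=x\,\partial_1\hat\beta_t$. By (10), the second part of (3) has mean $-2\,\mathrm{Cov}(x,\hat\beta_t)$.

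*Step 3: eliminating $\kappa$.* Given $x+x'=s$, the density of $x'$ is $c_s\{r(s-r)\}^{\kappa-1}$ on $(0,s)$. The conditional version of the last integral in (10) is

$$c_s\int_0^s\!\int_0^1\{vr(s-r)\}^{\kappa-1}\,\frac{h(s-r,r)-h(v(s-r),r)}{1-v}\,dv\,dr.$$

Replace $v$ by a new variable $x\in(\max(r,s-r),s)$ through $v=xx'/\{r(s-r)\}$, where $x'=s-x$. Then $|dv|=(x-x')\,dx/(r\sigma_r)$ and $v\sigma_r=\pi_r$. The integral becomes

$$c_s\int_{s/2}^s(xx')^{\kappa-1}(x-x')\int_{x'}^x\frac{h(\sigma_r,r)-h(\pi_r,r)}{\sigma_r-\pi_r}\,\frac{dr}r\,dx.$$

The outer integrand is symmetric in $x$ and $x'$. Taking $h=\hat\kappa_t$ shows that the first part of (3) has mean $2\,\mathrm{Cov}(\log x,\hat\kappa_t)$. Averaging over the other observations and summing over $(t,i)$ completes the proof. $\square$

## Appendix B. Derivation of Eq. (7)

Take $K=1$. We choose small constants $\rho_1$, $\delta\le1/2$ and $c_1$, in that order. If $c_1\rho^2N<1$, then $U=0$ satisfies (7). Otherwise replace $k$ by $\min(k,\lfloor c_1\rho^2N\rfloor)$. It then suffices to prove the bounds $Ce^{-k}$ and $C\rho^{-1}\sqrt{k/N}$. Put $m=\lfloor\delta N\rfloor$. For small $c_1$ we have $k\le m/2$ and $m\ge\delta N/2$.

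*Step 1: a pilot estimate.* Let $g_i(z)=\int\xi\,q_z(\cdot\mid s_i)$. By (R1) and Cauchy's estimates, its derivatives of each fixed order are uniformly bounded on $\Phi_{\rho_0/2}$. Let $\phi_0\in\Phi$ be a measurable minimizer of the sum of squares $\sum_{i>m}|\xi(V_i)-g_i(\cdot)|^2$. Comparing its values at $\phi_0$ and $\phi$ and using (R2) gives

$$|\phi_0-\phi|\le \frac CN\sup_{z\in\Phi}|X(z)|,\qquad X(z)=\sum_{i>m}g_i'(z)^\top\{\xi(V_i)-g_i(\phi)\}.$$

The summands are independent and centred, so the Sobolev embedding gives $\mathrm E\sup|X|\le C\,\mathrm E\|X\|_{W^{d,2}(\Phi)}\le C\sqrt N$. Changing one $V_i$ changes $\sup|X|$ by at most $C$. The bounded differences inequality now gives a constant $c_0>0$, independent of $\delta$, such that

$$\mathrm E_\phi\exp(c_0N|\phi_0-\phi|^2)\le C.\tag{11}$$

From here until the last step, condition on $(V_i)_{i>m}$. Let $P_0$ be the law of $(V_i)_{i\le m}$ under the parameter $\phi_0$, and let $\|\cdot\|_p$ be the norm of $L^p(P_0)$. Write $\zeta=z-\phi_0$.

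*Step 2: a correction operator.* We use the orthogonal Hoeffding decomposition $L^2(P_0)=\bigoplus_{J\subset\{1,\dots,m\}}\mathcal H_J$ (Efron and Stein, 1981). Functions in $\mathcal H_J$ depend only on $(V_i)_{i\in J}$ and integrate to zero in each of these variables. Let $\Pi$ be the projection onto the components with $|J|\ge k$.

Consider the Hardy space of series $G(z)=\sum_{\mathbf j}G^{(\mathbf j)}\zeta^{\mathbf j}$ with coefficients in $L^2(P_0)$ and norm

$$\|G\|^2=\sum_{\mathbf j}\rho^{2|\mathbf j|}\|G^{(\mathbf j)}\|_2^2.$$

This is the mean of $\|G(z)\|_2^2$ over the torus of radius $\rho$. It also equals $\sum_J\|G_J\|^2$, where $G_J$ is the component in $\mathcal H_J$. We have $\|F\|\le1$ and, by the Cauchy–Schwarz inequality,

$$\|G(\phi_0)\|_2\le\|G\|,\qquad \|G(z)-G(\phi_0)\|_2\le C\rho^{-1}|\zeta|\,\|G\|\quad\text{for }|\zeta|\le\rho/2.\tag{12}$$

Group the non-constant monomials by the first variable they contain. This writes $G(z)-G(\phi_0)=\zeta^\top\mathcal DG(z)$, where $\mathcal DG$ is a $d$-vector with $\|\mathcal DG\|\le\|G\|/\rho$. The map $\mathcal D$ preserves each $\mathcal H_J$.

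By (R2), $g_i'(\phi_0)$ has a uniformly bounded left inverse $g_i'(\phi_0)^+$. Put

$$Z_i=g_i'(\phi_0)^+\{\xi(V_i)-g_i(\phi_0)\},\qquad M_i(z)=g_i'(\phi_0)^+\int_0^1g_i'(\phi_0+\tau\zeta)\,d\tau.$$

The $Z_i$ are bounded and centred under $P_0$, and $\mathrm E_\phi Z_i=M_i(\phi)(\phi-\phi_0)$. Choose $\rho_1\le\min(1,\rho_0/2)$ so that each $M_i(z)$ is within $1/2$ of the identity in operator norm when $|\zeta|\le\rho_1$. Let $\bar Z_J$ and $\bar M_J$ be the averages over $i\le m$, $i\notin J$. Define

$$\mathcal CG=\sum_{|J|<k}Q_J^\top\bar Z_J,\qquad Q_J(z)=\bar M_J(z)^{-\top}\,\mathcal DG_J(z).$$

Then $\sum_J\|Q_J\|^2\le4\|G\|^2/\rho^2$. For $i\notin J$, the product $Q_J^\top Z_i$ takes values in $\mathcal H_{J\cup\{i\}}$. Orthogonality and the Cauchy–Schwarz inequality give

$$\|\mathcal CG\|^2=\sum_{1\le|I|\le k}\frac{\|\sum_{i\in I}Q_{I\setminus i}^\top Z_i\|^2}{(m-|I|+1)^2}\le Ck\sum_{|J|<k}\frac{\|Q_J\|^2}{m-|J|}\le\frac{Ck}{\rho^2m}\|G\|^2.$$

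For small $c_1$ we therefore have $\|\mathcal C\|\le1/2$. The operator raises $|J|$ by one and annihilates components with $|J|\ge k$, so $\mathcal C^{k+1}=0$.

*Step 3: the statistic.* Set

$$G=\sum_{j=0}^k\mathcal C^jF,\qquad U_0=G(\phi_0),\qquad U=\max\{-e^{2k},\min(U_0,e^{2k})\}.$$

The statistic $U$ is real and does not involve $\phi$. Also $G=F+\mathcal CG$ and $\|G\|\le2$.

*Step 4: bounds when $\epsilon=|\phi-\phi_0|\le\rho/2$.* The likelihood ratio of $\phi$ to $\phi_0$ is $L=\prod_{i\le m}(1+e_i)$, with $e_i\in\mathcal H_{\{i\}}$. By (R1) and the Schwarz lemma, $\|e_i\|_4\le C\epsilon$. Hence $\|L\|_4\le e^{Cm\epsilon^2}$, and

$$\|\Pi L\|_2^2=\sum_{|J|\ge k}\prod_{i\in J}\|e_i\|_2^2\le e^{-2k}\prod_{i\le m}(1+e^2\|e_i\|_2^2)\le e^{-2k+Cm\epsilon^2}.\tag{13}$$

Under $\phi$, the variables $Q_J(\phi)$ and $\bar Z_J$ are independent. Therefore

$$\mathrm E_\phi\{Q_J(\phi)^\top\bar Z_J\}=\mathrm E_\phi\{\mathcal DG_J(\phi)\}^\top(\phi-\phi_0)=\mathrm E_\phi\{G_J(\phi)-G_J(\phi_0)\}.$$

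Summing over $|J|<k$ and using $F=G-\mathcal CG$ gives the exact identity

$$\mathrm E_\phi\{F(\phi)-U_0\}=\mathrm E_\phi\,\Pi\{G(\phi)-G(\phi_0)\}=\int\{G(\phi)-G(\phi_0)\}\,\Pi L\;dP_0.$$

By (12) and (13), its modulus is at most $Ce^{-k+Cm\epsilon^2}$. Truncation contributes no more than this order, because Hölder's inequality gives

$$\mathrm E_\phi|U-U_0|\le e^{-k}\,\mathrm E_\phi|U_0|^{3/2}\le e^{-k}\|L\|_4\|U_0\|_2^{3/2}.$$

Since $|F|\le1$, truncation cannot increase the distance to $F(\phi)$. Thus

$$\mathrm E_\phi|U-F(\phi)|\le\|L\|_2\{\|\mathcal CG\|+\|F(\phi_0)-F(\phi)\|_2\}\le C\rho^{-1}e^{Cm\epsilon^2}\big(\sqrt{k/m}+\epsilon\big).$$

*Step 5: averaging over the pilot.* Choose $\delta$ so that $Cm\le c_0N/2$ in these exponents. By (11), the bounds of Step 4 average to at most $Ce^{-k}$ and $C\rho^{-1}\sqrt{k/N}$.

The event $\epsilon>\rho/2$ has probability at most $Ce^{-c_0N\rho^2/4}$, and on it $|U-F(\phi)|\le2e^{2k}$. If $c_1\le c_0/24$, its contribution is at most $Ce^{-k-c_0N\rho^2/8}$. This is within both required bounds. $\square$

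## Appendix C. Derivation of Eqs. (8) and (9)

### C.1 Holomorphic bounds for $W_t$

We show that $W_t(z)$ is holomorphic near $\Phi_{\rho_t}$ and bounded there by a quantity $K_t$. Both $\rho_t$ and $K_t$ will depend only on the cluster totals. If $S_t=0$, then $W_t$ does not depend on $z$ and is bounded by $B_t$. So let $S_t=s>0$.

*Negative binomial case.* For $\operatorname{Re}z>0$ we have $|(n_tz)_s|/s!\ge|z|/s$. Also $|(\pm z)_x|\le(|z|)_x$. The numerator in (6) is thus a polynomial in $z$ of modulus at most $B_t(1+2s)^b\,((n_t+2)|z|)_s/s!$. We may take $\rho_t=c$ and $K_t=CB_t(1+S_t)^C$.

*Tweedie case.* On $(0,\infty)$, $A_\phi$ has density

$$a_{\kappa,\alpha}(s)=\sum_{j\ge1}\frac{\kappa^js^{j\alpha-1}}{j!\,\Gamma(j\alpha)}=\alpha\kappa s^{\alpha-1}w_\alpha(\kappa s^\alpha),\qquad w_\alpha(v)=\sum_{j\ge0}\frac{v^j}{j!\,\Gamma(j\alpha+\alpha+1)}.$$

Use $\Gamma(j\alpha+\alpha+1)\ge c\,\Gamma(j\alpha+1)$ and $(\tau s)^{j\alpha}\le e^{\tau s}\Gamma(j\alpha+1)$, with $\tau=s^{-1/(1+\alpha)}$. On compact sets of positive parameters this gives, for some $\gamma<1$,

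$$cs^{\alpha-1}\le a_{\kappa,\alpha}(s)\le Cs^{\alpha-1}e^{Cs^\gamma}.\tag{14}$$

Now let $z=(\kappa,\alpha)$ lie in a small fixed complex neighbourhood of the parameter range, and put $\alpha'=\operatorname{Re}\alpha$. The formula $|\Gamma(x)/\Gamma(x+iv)|^2=\prod_{l\ge0}\{1+v^2/(x+l)^2\}$ implies $|\Gamma(j\alpha)|^{-1}\le C^j/\Gamma(j\alpha')$ for $j\ge1$.

Expand the $n_t+2$ measures defining $H_{t,z}$ in convolution powers $j_1,\dots,j_{n_t+2}$, with sum $j\ge1$. The density at $s$ of one term has modulus at most

$$\frac{C^js^{j\alpha'-1}}{\Gamma(j\alpha')\prod_ij_i!}\;\mathrm E\,|\ell_t(sY_{n_t+1};y^{[t,sY]})|.$$

Here $Y$ is Dirichlet with parameters $j_i\alpha'$, and $Y_i=0$ when $j_i=0$. For a small fixed $\varepsilon>0$ and $j_i\ge1$, the beta integral gives $\mathrm E|\log Y_i|^b\le C\,\mathrm EY_i^{-\varepsilon}\le Cj^\varepsilon$. By (A2) and the multinomial theorem, the density of $H_{t,z}$ is therefore bounded by

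$$B_t(1+s+|\log s|)^b\,a_{C,\alpha'}(s).$$

This domination is locally uniform in $z$, so the density is holomorphic.

The denominator in (6) is $a_{n_t\kappa,\alpha}(s)$. We claim that $|w_\alpha(n_t\kappa s^\alpha)|\ge c$ on $\Phi_{\rho_t}$, where $\rho_t=c$ if the power is known and $\rho_t=c/(1+s)$ otherwise.

For known $\alpha$ we use Laguerre's theorem (Titchmarsh, 1939, Sec. 8.6). It states that if $\chi$ is a real entire function of genus at most one whose zeros are real and negative, then all zeros of $\sum_j\chi(j)v^j/j!$ are real and negative. Apply it to $\chi(x)=1/\Gamma(\alpha x+\alpha+1)$. Since $w_\alpha$ has order $1/(1+\alpha)<1$, Hadamard's theorem gives $w_\alpha(v)=w_\alpha(0)\prod_i(1+v/v_i)$ with $v_i>0$. Thus $|w_\alpha(v)|\ge w_\alpha(0)$ when $\operatorname{Re}v\ge0$.

For unknown $\alpha$ and $s\le1$, the function $w_\alpha(n_t\kappa s^\alpha)$ is uniformly bounded near $\Phi$ and at least $c$ on $\Phi$. Cauchy's estimate proves the claim in this case.

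For unknown $\alpha$ and $s>1$, let $\lambda_j(z)$ be the terms of its series. Take $\phi\in\Phi$ and $|z-\phi|\le\rho$. Differentiating $\log\lambda_j$ gives

$$|\lambda_j(z)-\lambda_j(\phi)|\le\lambda_j(\phi)(e^{\rho G_j}-1),\qquad G_j=C'(1+j)\log\{e(1+j)s\}.$$

Put $\rho_*=1/(2C')$. Since $\lambda_j(\phi)\le C^{j+1}e^s/j!$,

$$\sum_j\lambda_j(\phi)e^{\rho_*G_j}\le C\sqrt s\,e^s\sum_j\frac{(C\sqrt s)^j}{\sqrt{j!}}\le e^{Cs}.$$

Apply Jensen's inequality with weights proportional to $\lambda_j(\phi)$, whose sum is at least $c$. For $\rho\le\rho_*$, the relative change in the series is at most $e^{Cs\rho/\rho_*}-1$. This is at most $1/2$ when $\rho\le c/s$, which proves the claim.

Combining the two bounds with (14), we may take

$$K_t=CB_t\{1+|\log S_t|1(S_t>0)\}^b\exp(CS_t^\gamma)\tag{15}$$

in both Tweedie cases.

### C.2 The experiment supplied by replicates

For $n_t\ge2$ put $D_t=y_{t1}+y_{t2}$. Call the pair *usable* if $D_t=2$ in the negative binomial case, or $D_t\in[1,2]$ in the Tweedie case. By (5), the law $q_\phi(\cdot\mid s)$ of $V_t=y_{t1}/D_t$ given $D_t=s$ does not involve $\beta_t$. We verify (R1) and (R2) for it.

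In the negative binomial case, $V_t=1/2$ has probability $\kappa/(2\kappa+1)$, and the values $0$ and $1$ share the remainder equally. Both conditions hold with $\xi(v)=1(v=1/2)$.

In the Tweedie case there are atoms at $0$ and $1$, each of mass $a_{\kappa,\alpha}(s)/a_{2\kappa,\alpha}(s)$. On $(0,1)$ the density is

$$s\,a_{\kappa,\alpha}(sv)\,a_{\kappa,\alpha}(s-sv)/a_{2\kappa,\alpha}(s).$$

By the bounds of C.1, for $s\in[1,2]$ and $|z-\phi|\le\rho_0$ the ratio $|q_z/q_\phi|$ is bounded at the atoms. On $(0,1)$ it is at most $C\{v(1-v)\}^{-\rho_0}$, while $q_\phi\le C\{v(1-v)\}^{\alpha-1}$. So (R1) holds for small $\rho_0$.

For (R2), note that as $v\downarrow0$,

$$\log\{q_\phi(v\mid s)/q_\phi(0\mid s)\}=(\alpha-1)\log v+\log\{\kappa s^\alpha/\Gamma(\alpha)\}+o(1).$$

The expansion is locally uniform in complex $\phi$, so it may be differentiated. Hence, for each $s$, the law determines $\phi$, and no directional derivative of the law vanishes.

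Suppose that (R2) failed for $\xi=(v,\dots,v^l)$ for every $l$. There would be $s_l$ and $\phi_l\ne\phi_l'$ whose first $l$ moments differ by at most $|\phi_l-\phi_l'|/l$. Pass to a subsequence on which $s_l$, $\phi_l$, $\phi_l'$ and the direction of $\phi_l-\phi_l'$ converge. In the limit, either two distinct parameters give the same moments, or a directional derivative of the law has all moments zero. Both are impossible, because moments determine finite signed measures on $[0,1]$.

### C.3 Completion of the proof

Let $N$ be the number of usable pairs. Let $\mathcal G$ be generated by $u$, the pair sums, and all observations outside the usable pairs. Given $\mathcal G$, the $N$ ratios are independent with the laws of C.2, and $K_t$ and $\rho_t$ are fixed.

Apply Lemma 2 to $F=W_t$, decreasing the constant in $\rho_t$ so that $\rho_t\le\rho_1$. The resulting $U_t$ uses only observed quantities. Define

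$$\mathrm{cAIC}_k=\sum_tU_t.$$

Lemma 2 gives

$$\begin{aligned}|\mathrm E\{U_t-W_t(\phi)\mid\mathcal G\}|&\le CK_t(e^{-k}+e^{-c\rho_t^2N}),\\ \mathrm E\{|U_t-W_t(\phi)|\mid\mathcal G\}&\le CK_t\rho_t^{-1}\sqrt{k/(N+1)}.\end{aligned}\tag{16}$$

The constants here depend only on $\Phi$ and the response family.

In the negative binomial case, $\mathrm E(S_t^j\mid u)\le C(1+\mu_t^j)$ for each $j$.

In the Tweedie case, $\mu_t=\kappa\alpha\beta_t^{-\alpha-1}$ and $\mathrm E(e^{\beta_tS_t/2}\mid u)=\exp\{n_t\kappa(2^\alpha-1)\beta_t^{-\alpha}\}$. The density of $S_t$ on $(0,1]$ is at most $Cs^{\alpha-1}$. Young's inequality gives $Cs^\gamma\le\beta_ts/2+C'\beta_t^{-\gamma/(1-\gamma)}$. Writing $K_t=B_t\tilde K_t$ in (15), we obtain

$$\mathrm E\{(\tilde K_t/\rho_t)^4\mid u\}\le\exp\{C(1+\mu_t)^C\}.\tag{17}$$

In every case, (A2), (A3) and the Cauchy–Schwarz inequality now give $\mathrm E(K_t/\rho_t)^2\le C$. The same moment bounds make $\ell_t(y_t^*;y)$ integrable, so $\mathrm E(\mathrm{cAIC}^\circ)=\mathrm{cAI}$ by Lemma 1.

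Given $u$, each cluster counted in (A4) supplies a usable pair independently with probability at least $c$. Hoeffding's inequality gives $\Pr(N<cR)\le2e^{-cR}$. Consequently $\mathrm E(N+1)^{-1}\le C/R$, and $\mathrm Ee^{-2c\rho_t^2N}\le Ce^{-c'R}$ when $\rho_t$ is constant.

When $\rho_t=c/(1+S_t)$, assumption (A3) gives $S_t$ a uniform exponential tail. Splitting at $S_t=R^{1/3}$ yields $\mathrm Ee^{-2c\rho_t^2N}\le C\exp(-c'R^{1/3})$.

Take expectations in (16), apply the Cauchy–Schwarz inequality and sum over $t$. This proves (8) and (9). $\square$

## Appendix D. Derivation of Theorem 3

Put $I(x)=\int_0^\infty e^{-x\tau}(1-e^{-\tau})^n\,d\tau/\tau$, which is positive and strictly decreasing. The representation $\log x=\int_0^\infty(e^{-\tau}-e^{-x\tau})\,d\tau/\tau$ gives

$$\sum_{s=0}^n(-1)^s\binom ns\log(s+x)=-I(x).\tag{18}$$

For the geometric fit, with $h(s)=\log\{(s+n+2)/(s+1)\}$,

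$$\mathrm{cAI}=2n\sum_t\mathrm E\{\mu_th(S_t)\}+2n\sum_t\mathrm E\log(1+\hat\mu_t).\tag{19}$$

**(a)** Let $\epsilon$ be the supremum of the absolute bias. We may assume $\epsilon\le M$. Put $\tilde U=U/(2n)-\sum_t\log(1+\hat\mu_t)$, so that $\mathrm E|\tilde U|\le CM$.

Let $[p_-,p_+]\subset(0,1)$ be the range of $e^{-\beta_t}$. Set $e^{-\beta_1}=p$ and $e^{-\beta_t}=r$ for $t\ge2$. For fixed $\kappa$, consider

$$\Xi(p,r)=(1-p)^{-n\kappa}(1-r)^{-n\kappa(T-1)}\Big\{\mathrm E\tilde U-\sum_t\mu_t\,\mathrm Eh(S_t)\Big\}.$$

The part involving $\tilde U$ is the power series

$$\sum_y\tilde U(y)\prod_{t,i}\frac{(\kappa)_{y_{ti}}}{y_{ti}!}\;p^{S_1}r^{S_2+\dots+S_T},$$

which converges absolutely for $|p|,|r|\le p_+$. So does the other part, since $\mu_1=\kappa p/(1-p)$ and $\mu_t=\kappa r/(1-r)$ for $t\ge2$. We have $|\Xi|\le Me^{CT}$ on this bidisc, and $|\Xi|\le\epsilon e^{CT}$ on $[p_-,p_+]^2$.

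Apply the two-constants theorem in each variable, on the disc slit along $[p_-,p_+]$. For a fixed $\vartheta\in(0,1)$ it gives $|\Xi|\le e^{CT}\epsilon^\vartheta M^{1-\vartheta}$ when $|p|,|r|\le p_-/2$. By Cauchy's estimate, a bound of the same form holds for the coefficient of $p^{n+1}r^0$. That coefficient is

$$Q(\kappa)=\sum_{y:\,S_1=n+1,\;S_2=\dots=S_T=0}\tilde U(y)\prod_{i=1}^n\frac{(\kappa)_{y_{1i}}}{y_{1i}!}-\kappa\sum_{s=0}^nh(s)\frac{(n\kappa)_s}{s!}.$$

It is a polynomial of degree at most $n+1$. Every term of the first sum has some $y_{1i}\ge2$ and so vanishes at $\kappa=-1$. By (18),

$$Q(-1)=I(1)-I(n+2)>0,$$

whatever $U$ is. By equivalence of norms on polynomials of bounded degree, $\sup|Q|\ge c$ on the range of $\kappa$. Hence $e^{CT}\epsilon^\vartheta M^{1-\vartheta}\ge c$, which is the stated bound.

If $U$ is exactly unbiased, no uniform bound $M$ is needed. For each $\kappa$, $\Xi$ then vanishes identically, so $Q=0$, a contradiction.

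**(b)** In the first model take $\kappa=1$ and $\mu_t=1$. In the second take $\kappa=2$ and $\mu_t$ i.i.d. uniform on $(0,2)$. A negative binomial variable is a gamma mixture of Poisson variables. The product of a uniform variable on $(0,1)$ and an independent gamma variable with shape $2$ and rate $1$ is standard exponential. Hence $y$ has the same law in both models.

By (19), the two values of cAI differ by $2T\,\mathrm{Cov}[\mu_1,\mathrm E\{h(S_1)\mid\mu_1\}]$, computed in the second model. The covariance is a negative constant, because the conditional mean is strictly decreasing in $\mu_1$. Any statistic has the same mean in both models, so it misses one of the two values by at least $cT$.

**(c)** Now let $h(s)=\log\{(s+1)/(n-s+2)\}$ be the fitted logit. Up to the mean of a statistic, cAI equals $-2nT\,\mathrm E\{P(\mu_1)\}$, where $P(\mu)=\mu\,\mathrm E\{h(S_1)\mid\mu\}$ is a polynomial of degree at most $n+1$. By (18), its coefficient of $\mu^{n+1}$ is

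$$\sum_{s=0}^n(-1)^{n-s}\binom nsh(s)=(-1)^{n-1}I(1)+I(2)\ne0.$$

Place mass $2^{-n}\binom{n+1}j$ at $1/3+j/\{3(n+1)\}$, using the even $j$ for one model and the odd $j$ for the other. These two laws have the same first $n$ moments and different moments of order $n+1$. They therefore give the same law of $y$, while their values of cAI differ by a non-zero constant times $T$. The conclusion follows as in (b). $\square$
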